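# Exact Rates of Gaussian Approximation for Quadratic Measures of Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z_n$ be the centered counting process of $n$ independent uniform points in $[0,1]^d$, $d\ge2$, and let $B$ be a Brownian bridge on the cube. We determine, up to constants depending on $d$, the smallest root mean square $L^2$ distance between $Z_n$ and $\sqrt nB$ over all couplings. It is $\log n$ for $d=2$ and $(\log n)^{d-3/2}$ for every $d\ge3$. The proof uses an entropy inequality in place of the Hungarian construction.

The method also gives a dimension-free coupling inequality for regression errors. For any design in $\mathbb R^d$, and independent errors with zero third moments and bounded variances and standardized fifth moments, the cumulative error process is within $O((\log n)^{d-1})$ of its Gaussian version in root mean square. This order cannot be improved for sign errors at typical uniform designs. With four moments and arbitrary skewness we obtain the upper bound $O((\log n)^{d-1/2})$.

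*Key words and phrases:* quadratic measure of deviation, strong approximation, multivariate empirical process, entropy, nonparametric tests of regression.

## 1 Introduction

Consider independent points $X_1,\dots,X_n$, uniformly distributed on $[0,1]^d$, and put

$$Z_n(x)=\sum_{i=1}^n\big(1\{X_i\le x\}-\operatorname{vol}(x)\big),\qquad \operatorname{vol}(x)=x_1\cdots x_d .$$

Inequalities between vectors are coordinatewise. The Gaussian counterpart of $Z_n$ is $\sqrt nB$, where the Brownian bridge $B$ has covariance $\operatorname{vol}(x\wedge x')-\operatorname{vol}(x)\operatorname{vol}(x')$.

Since Bickel and Rosenblatt (1973), global measures of deviation have been studied by constructing these two processes close to each other. For regression, Johnston (1982) used the approximation of Révész (1976). Diack (1999) used that of Tusnády (1977) to treat the maximal and quadratic deviations of the derivative estimates of Mack and Müller (1989). His quadratic theorem is deduced from an approximation in the supremum norm, and it needs stronger assumptions than his theorem on the maximal deviation. This raises the question of how good an approximation is possible in the quadratic norm itself.

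Most of the literature concerns the supremum of $|Z_n-\sqrt nB|$. For $d=1$, Komlós, Major and Tusnády (1975) obtained the optimal order $\log n$. For $d=2$, Tusnády's bound $(\log n)^2$ was proved in detail by Castelle and Laurent-Bonvalot (1998) and lowered to $(\log n)^{3/2}$ by Castelle (2009). For $d\ge3$, the bounds of Massart (1989) and Rio (1994) grow as powers of $n$, while the lower bound of Beck (1985) is $(\log n)^{(d-1)/2}$. Cattaneo, Masini and Underwood (2026, Appendix E.2) give a recent account. In quadratic norm one can apply the high-dimensional central limit theorems of Zhai (2018) and Eldan, Mikulincer and Zhai (2020) to a truncated expansion, but this again gives a power of $n$.

We find the exact order in quadratic norm for every $d\ge2$. There are two obstructions. Skewness, accumulated over boxes of all shapes, forces an error $(\log n)^{d/2}$. The sample can also be described by $O(n\log n)$ bits, and this forces an error $(\log n)^{d-3/2}$. Our main result is that the larger of the two can be attained.

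We bound the coupling error by an integral of entropy deficits, and estimate each deficit by revealing the observations in the order of their first coordinate. Several ideas come from elsewhere.

- The coupling is a martingale embedding of the kind used by Eldan, Mikulincer and Zhai (2020).
- Bubeck and Ganguly (2018) used a chain rule to prove an entropic central limit theorem. Our ordering was suggested by successive decoding (Joseph and Barron 2014) and spatial coupling (Kudekar, Richardson and Urbanke 2011).
- For fixed designs we treat one coordinate as time, as Nikolov (2017) did in discrepancy theory, and we use the linear feedback of Alweiss, Liu and Sawhney (2021).
- The lower bounds combine the Haar functions of Roth (1954), the third-moment obstruction (see Rio 2009), and a quantization argument (see Luschgy and Pagès 2004).

Section 2 states the approximation theorems. Section 3 applies them to the processes used in tests of regression. The proofs are in Section 4.

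## 2 Approximation in quadratic norm

A coupling of two random objects is a joint construction that preserves the law of each. For functions on a unit cube, $\|\cdot\|$ is the $L^2$ norm for Lebesgue measure. Unless stated otherwise, the positive constants $c,C$ depend only on $d$ and on the number $M$ below, and "$n$ large" has the same dependence.

Regression errors $\varepsilon_1,\dots,\varepsilon_n$ are independent, with mean zero and variance one. Each result on regression uses one of the following conditions.

**Assumptions on the errors:**

$(A1)$ $\mathbb E\varepsilon_i^4\le M$ for all $i$.

$(A2)$ $\mathbb E\varepsilon_i^3=0$ and $\mathbb E|\varepsilon_i|^5\le M$ for all $i$.

$(A3)$ The $\varepsilon_i$ are identically distributed and $|\varepsilon_i|\le M$.

**Approximation theorems**

**Theorem 1.** *Let $d\ge2$, let $n$ be large, and define*

$$\delta_{n,2}=\log n,\qquad \delta_{n,d}=(\log n)^{d-3/2}\quad(d\ge3).$$

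*Then, with the infimum taken over all couplings,*

$$c\,\delta_{n,d}^2\le\inf\mathbb E\|Z_n-\sqrt nB\|^2\le C\,\delta_{n,d}^2. \tag{1}$$

*Moreover, every coupling satisfies*

$$\mathbb P\big\{\|Z_n-\sqrt nB\|\le c(\log n)^{d-3/2}\big\}\le n^{-n}. \tag{2}$$

The lower bounds also hold for the maximal deviation, where (2) improves Beck's exponent for all $d\ge3$. We do not prove an upper bound for the maximal deviation.

The next theorem applies to any statistic that is linear in the errors. For vectors $\xi_1,\dots,\xi_n$ in a Hilbert space and $\eta>0$, define

$$b(\eta)=\sum_{i=1}^n b_i(\eta),\qquad b_i(\eta)=\min\Big\{\Big\|\xi_i-\sum_{j>i}a_j\xi_j\Big\|^2:\ \sum_{j>i}a_j^2\le\eta\Big\}.$$

Thus $b$ measures how well each vector is predicted by the later ones with small coefficients. The ordering of the vectors may be chosen freely.

**Theorem 2.** *The errors can be coupled with independent standard normal variables $g_1,\dots,g_n$ so that*

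$$\mathbb E\Big\|\sum_{i=1}^n(\varepsilon_i-g_i)\xi_i\Big\|^2\le
\begin{cases}C\int_0^1b(\eta)\,d\eta&\text{under }(A1),\\[3pt] C\int_0^1\eta^{1/2}b(\eta)\,d\eta&\text{under }(A2).\end{cases}$$

*Here $C$ depends only on $M$.*

## 3 Application to nonparametric tests

### 3.1 Cumulative regression processes

Suppose that we observe $r(x_i)+\sigma_i\varepsilon_i$ at points $x_i\in\mathbb R^d$, with $0\le\sigma_i\le1$. Many tests are based on sums of the responses over orthants; see Stute (1997). The random part of such a sum, and its Gaussian version, are

$$R_n(x)=\sum_i\sigma_i\varepsilon_i1\{x_i\le x\},\qquad R_n^G(x)=\sum_i\sigma_ig_i1\{x_i\le x\}.$$

**Theorem 3.** *Let $d\ge1$ and let $n$ be large.*

*(a) For every design and all $\sigma_i\in[0,1]$ there is a coupling such that*

$$\sup_{x\in\mathbb R^d}\mathbb E\big(R_n(x)-R_n^G(x)\big)^2\le
\begin{cases}C(\log n)^{2d-1}&\text{under }(A1),\\ C(\log n)^{2d-2}&\text{under }(A2).\end{cases}$$

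*(b) Let $\sigma_i=1$ and $\varepsilon_i=\pm1$, and draw the design points independently and uniformly from $[0,1]^d$. With probability at least $0.99$, the design is such that every coupling satisfies*

$$\mathbb E\|R_n-R_n^G\|^2\ge c(\log n)^{2d-2}.$$

So $(\log n)^{d-1}$ is the exact worst-case order under $(A2)$. For skewed errors, a factor $(\log n)^{1/2}$ remains between our two bounds.

Part (a) applies to the $L^2(\mu)$ distance from the cumulative process to any set of null functions, for any probability measure $\mu$, because a distance is a Lipschitz functional. This covers hypotheses of specification, significance, monotonicity and convexity. The same coupling serves for every $r$, under the null and under alternatives. The lower bounds concern whole processes, and do not limit the accuracy for the law of one particular statistic.

When the design is random, its randomness can be used in the coupling.

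**Theorem 4.** *Let $d\ge3$, assume $(A3)$, and let $\sigma_i=1$. Let the design points be independent, uniform on $[0,1]^d$, and independent of the errors. If $\mathbb W$ is a Brownian sheet, then for $n$ large*

$$c(\log n)^{2d-3}\le\inf\mathbb E\|R_n-\sqrt n\,\mathbb W\|^2\le C(\log n)^{2d-3}.$$

For sign errors, a uniform design and $d\ge3$, conditioning on the design therefore increases the optimal error by a factor of exact order $(\log n)^{1/2}$.

### 3.2 Kernel estimates of derivatives

After centering at its conditional mean given the design and normalizing, the Mack–Müller estimate of $r^{(p)}$ has the form

$$U_n(x)=(nh)^{-1/2}\sum_ic_i\varepsilon_iK^{(p)}\Big(\frac{x-x_i}h\Big).$$

Here $c_i$ is the error standard deviation divided by the estimated design density at $x_i$. Let $U_n^G$ be the same sum with $g_i$ in place of $\varepsilon_i$.

**Corollary 5.** *Assume $(A1)$ and $n\ge2$. Let $K^{(p)}$ be absolutely continuous, with $K^{(p)},K^{(p+1)}\in L^2(\mathbb R)$. Suppose that $x_1\le\dots\le x_n$, that $\sum_i(x_{i+1}-x_i)^2\le A/n$, and that $A^{-1}\le c_i\le A$. Then there is a coupling with*

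$$\mathbb E\int(U_n-U_n^G)^2\le C\Big(\frac1{nh}+\frac{\log n}n\Big),$$

*where $C$ depends on $M$, $A$ and $K^{(p)}$.*

If $h\log n$ is bounded and $nh^2\to\infty$, it follows that $\int U_n^2-\int(U_n^G)^2=o_p(h^{1/2})$. This is the accuracy needed in the limit theory of the quadratic deviation. For the conditionally centered estimate, no truncation of the responses is required.

## 4 Proofs

We write $L=\log n$, and $\mathcal I$ denotes mutual information. We use the Donsker–Varadhan inequality

$$\mathrm{KL}(P\,\|\,Q)\ge\mathbb E_P\phi-\log\mathbb E_Qe^\phi. \tag{3}$$

### 4.1 Two entropy inequalities

Let $S$ be a centered vector in $\mathbb R^D$ with covariance $\Sigma$ and finite fourth moment. Let $W$ be an independent standard normal vector. Define the deficit

$$H(\tau)=\tfrac12\log\det(I+\Sigma/\tau)-\mathcal I(S;S+\sqrt\tau W),\qquad\tau>0.$$

**Lemma 6.** *There is a coupling of $S$ with $G\sim N(0,\Sigma)$ such that*

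$$\mathbb E|S-G|^2\le4\int_0^\infty H(\tau)\,d\tau .$$

*Proof.* Observe the process $O_t=tS+W_t$, where $W_t$ is an independent Brownian motion. Let $m_t$ and $C_t$ be the conditional mean and covariance of $S$ at time $t$. By the filtering theorem (Fujisaki, Kallianpur and Kunita 1972), $\beta_t=O_t-\int_0^tm_u\,du$ is a Brownian motion and $dm_t=C_t\,d\beta_t$. Since $m_t\to S$ in mean square, $S=\int_0^\infty C_t\,d\beta_t$.

Put $\Lambda_t=\Sigma(I+t\Sigma)^{-1}$ and $G=\int_0^\infty\Lambda_t\,d\beta_t$. Then $G$ is Gaussian with covariance $\int_0^\infty\Lambda_t^2\,dt=\Sigma$. The Itô isometry gives

$$\mathbb E|S-G|^2=2\operatorname{tr}\Sigma-2\mathbb E\langle S,G\rangle=2\int_0^\infty\operatorname{tr}(\Lambda_t\Delta_t)\,dt,\qquad\Delta_t=\Lambda_t-\mathbb EC_t .$$

The matrix $\Lambda_t$ is the error covariance of the best linear predictor of $S$ from $O_t$, so $\Delta_t\succeq0$. Also $\Lambda_t\preceq I/t$. Hence

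$$\mathbb E|S-G|^2\le2\int_0^\infty t^{-1}\operatorname{tr}\Delta_t\,dt .$$

Guo, Shamai and Verdú (2005) proved that $\mathcal I(S;O_t)=\frac12\int_0^t\operatorname{tr}\mathbb EC_u\,du$ whenever $\mathbb E|S|^2<\infty$. Thus $H(1/t)=\frac12\int_0^t\operatorname{tr}\Delta_u\,du$. By Tonelli's theorem, $\int_0^\infty H(\tau)\,d\tau=\frac12\int_0^\infty u^{-1}\operatorname{tr}\Delta_u\,du$. ∎

Now let $S=V_1+\dots+V_n$ with independent centered summands, and put $S_i=\sum_{j\ge i}V_j+\sqrt\tau W$. The difference of the differential entropies of $S_i$ and $S_{i+1}$ is $\mathcal I(V_i;S_i)$. Therefore

$$\mathcal I(S;S+\sqrt\tau W)=\sum_{i=1}^n\mathcal I(V_i;S_i). \tag{4}$$

**Lemma 7.** *Let the $V_i$ be bounded, with covariances $\Sigma_i$, and let $(V_j')$ be an independent copy of $(V_j)$. Put*

$$P_i=\Big(\tau I+\sum_{j\ge i}\Sigma_j\Big)^{-1},\qquad A_i=P_i^{1/2}\Sigma_iP_i^{1/2},\qquad\psi(u)=|u|^3e^{|u|}.$$

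*If $A_i\preceq I/2$ for all $i$, then*

$$H(\tau)\le\sum_i\operatorname{tr}A_i^2+\sum_{i\le j}\mathbb E\,\psi\big(\langle V_i,P_iV_j'\rangle\big).$$

*Proof.* The information $\mathcal I(V_i;S_i)$ is the average over $v=V_i$ of $\mathrm{KL}(v+S_{i+1}\,\|\,S_i)$. Apply (3) with $\phi=\langle P_iv,\cdot\rangle$. The first expectation is $\langle v,P_iv\rangle$. Since $e^u\le1+u+u^2/2+\psi(u)$,

$$\log\mathbb Ee^{\langle P_iv,S_i\rangle}\le\tfrac12\langle v,P_iv\rangle+\sum_{j\ge i}\mathbb E\,\psi(\langle v,P_iV_j'\rangle).$$

Consequently,

$$\mathcal I(V_i;S_i)\ge\tfrac12\operatorname{tr}A_i-\sum_{j\ge i}\mathbb E\,\psi(\langle V_i,P_iV_j'\rangle).$$

On the other hand,

$$\log\det(I+\Sigma/\tau)=-\sum_i\log\det(I-A_i)\le\sum_i(\operatorname{tr}A_i+\operatorname{tr}A_i^2).$$

Combine these bounds with (4). ∎

### 4.2 Proof of theorems 1 and 4: upper bounds

Order the sample by its first coordinate and write the points as $(s_i,Y_i)$, with $s_1<\dots<s_n$. The $Y_i$ are independent, uniform on $[0,1]^{d-1}$, and independent of the times $s_i$.

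We treat both theorems together. For theorem 1, set $\varepsilon_i=1$ and $F_i(y)=1\{Y_i\le y\}-\operatorname{vol}(y)$. For theorem 4, set $F_i(y)=\varepsilon_i1\{Y_i\le y\}$. We first approximate the partial sums of the $F_i$.

- **Walsh coordinates**

In one variable, give the Walsh function $w_0=1$ level $0$, and give $w_m$ level $k$ when $2^{k-1}\le m<2^k$. In $d-1$ variables use tensor products, again written $w_m$. Their levels are vectors $k=k(m)$, and $|k|$ is the sum of the coordinates. There are at most $2^{|k|}$ functions of level $k$, and

$$\widehat w_m(y):=\int_{[0,y]}w_m\qquad\text{satisfies}\qquad|\widehat w_m(y)|\le2^{-|k(m)|}. \tag{5}$$

For independent uniform $Y,Y'$, let $J_l$ be the first binary place at which their $l$th coordinates differ. Then $\mathbb P(J=j)=2^{-|j|}$ for vectors $j$ of positive integers. In one variable, $\sum_{m<2^k}w_m(Y)w_m(Y')=2^k1\{J>k\}$. Taking differences and products gives

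$$\Big|\sum_{k(m)=k}w_m(Y)w_m(Y')\Big|\le2^{|k|}1\{k\le J\}. \tag{6}$$

For theorem 1, omit the index $m=0$ from now on. In both cases the variables $\varepsilon_iw_m(Y_i)$ are centered and orthonormal, and $F_i(y)=\sum_m\varepsilon_iw_m(Y_i)\widehat w_m(y)$ in mean square.

Let $\mathcal M$ be a finite union of whole levels with $n\sum_{m\notin\mathcal M}4^{-|k(m)|}\le1$. Define

$$V_i=\Big(n^{-1/2}2^{-|k(m)|}\varepsilon_iw_m(Y_i)1\{u\ge i\}\Big)_{m\in\mathcal M,\ 1\le u\le n}.$$

Then $|V_i|\le C$. We shall prove that the deficit of $S=\sum_iV_i$ satisfies

$$\int_0^\infty H(\tau)\,d\tau\le C\big(L^d+L^{2d-3}\big). \tag{7}$$

- **Computation of $P_i$**

Put $t=\sqrt{n\tau}$ and $\alpha_k=2^{-|k|}/t$. The matrix $\Sigma_i/\tau$ is block diagonal in $m$. Its block is $p_ip_i^T$, where $p_i=\alpha(1\{u\ge i\})_{u\le n}$ and $\alpha=\alpha_{k(m)}$. Hence, for $j\ge i$,

$$\langle V_i,P_iV_j'\rangle=\varepsilon_i\varepsilon_j'\sum_{m\in\mathcal M}w_m(Y_i)w_m(Y_j')\,\kappa_{ij}(\alpha_{k(m)}), \tag{8}$$

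where $\kappa_{ij}=\langle p_j,(I+\sum_{l\ge i}p_lp_l^T)^{-1}p_i\rangle$.

Written in coordinates, the linear system defining $\kappa_{ij}$ is

$$\kappa_{iu}-\kappa_{i,u+1}+\alpha^2\sum_{l=i}^u\kappa_{il}=\alpha^2\quad(i\le u\le n),\qquad\kappa_{i,n+1}=0 .$$

Define $\lambda$ by $2\sinh(\lambda/2)=\alpha$. Substitution shows that the solution is

$$\kappa_{ij}(\alpha)=\alpha\,\frac{\sinh\big(\lambda(n+1-j)\big)}{\cosh\big(\lambda(n+\frac32-i)\big)} .$$

Always $\lambda\le\alpha$, and $\lambda\ge\alpha/2$ when $\alpha\le1$. Using $\sinh a/\cosh b\le e^{a-b}\min(1,2a)$, we get

$$0\le\kappa_{ij}(\alpha)\le\alpha\,e^{-\alpha(j-i+1)/4}\min(1,2\alpha n)\qquad(\alpha\le1). \tag{9}$$

The nonzero eigenvalues of $A_i$ are the numbers $\kappa_{ii}(\alpha_{k(m)})$. So for $t\ge2$,

$$A_i\preceq I/2,\qquad\sum_i\operatorname{tr}A_i^2\le n\sum_k2^{|k|}\alpha_k^2\le C/\tau. \tag{10}$$

- **The main range of $\tau$**

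Let $t_0=C_0L^{d-2}$, where $C_0\ge2$ is chosen below, and suppose that $t_0\le t\le n$. Write $r=j-i+1$. By (6), (8) and (9),

$$|\langle V_i,P_iV_j'\rangle|\le\frac{C\Theta}t,\qquad\Theta=\sum_{k\le J}e^{-\alpha_kr/4}\min(1,2\alpha_kn).$$

We bound $\Theta$ in two ways. First,

$$\Theta\le\sum_k\min(1,n2^{-|k|})\le CL^{d-1}.$$

Second, put $z=r2^{-|J|}/(4t)$ and sum over $l=J-k$:

$$\Theta\le\sum_{l\ge0}\exp(-z2^{|l|})\le Ce^{-z/2}\log^{d-1}(2+1/z).$$

Together these give $\Theta\le CL^{d-2}\log(2+1/z)$. If $C_0$ is large enough, it follows that

$$\exp|\langle V_i,P_iV_j'\rangle|\le(2+1/z)^{1/2}.$$

Using the second bound on $\Theta$ for the cubic factor, we obtain

$$\psi\big(\langle V_i,P_iV_j'\rangle\big)\le Ct^{-3}z^{-3/4}e^{-z}.$$

The right side decreases in $z$. For fixed $J$, comparison with an integral gives

$$\sum_{r=1}^nz^{-3/4}e^{-z}\le Ct\,2^{|J|}\min\big\{1,(n2^{-|J|})^{1/4}\big\}.$$

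Each value of $J$ has probability $2^{-|J|}$, so the mean of this bound is at most $CtL^{d-1}$. Sum over $i$, and apply lemma 7 and (10):

$$H(\tau)\le\frac C\tau+\frac{CnL^{d-1}}{t^2}\le\frac{CL^{d-1}}\tau .$$

This range of $\tau$ lies in $[1/n,n]$. Its contribution to (7) is at most $CL^d$.

- **The remaining ranges**

If $t\ge n$, then $\tau\ge n$. Here we use $|\langle V_i,P_iV_j'\rangle|\le C/\tau$ and $\operatorname{tr}A_i^2\le C/\tau^2$. Lemma 7 gives $H(\tau)\le C(n\tau^{-2}+n^2\tau^{-3})$, whose integral over $[n,\infty)$ is bounded.

If $t\le t_0$, we use $H(\tau)\le\frac12\log\det(I+\Sigma/\tau)$. The determinant of one block is

$$\prod_{i=1}^n(1-\kappa_{ii})^{-1}=\frac{\cosh\big(\lambda(n+\frac12)\big)}{\cosh(\lambda/2)}\le e^{\alpha n}.$$

Its logarithm is also at most $\sum_i|p_i|^2\le(\alpha n)^2$. Thus

$$H(\tau)\le\sum_k2^{|k|}\min\{\alpha_kn,(\alpha_kn)^2\}\le C\,\frac nt\log^{d-1}(2+n/t).$$

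Since $d\tau=2t\,dt/n$, this range contributes at most $Ct_0L^{d-1}\le CL^{2d-3}$. This proves (7).

- **Return to distribution functions**

By lemma 6, there are independent standard normal variables $g_{im}$ such that the errors $E_{um}=\sum_{i\le u}(\varepsilon_iw_m(Y_i)-g_{im})$ satisfy

$$\frac1n\sum_{u=1}^n\sum_{m\in\mathcal M}4^{-|k(m)|}\,\mathbb EE_{um}^2\le C\delta_{n,d}^2 .$$

Let $Y_0$ be an independent uniform point, and let $\oplus$ denote digitwise addition modulo 2. Replace $Y_i$ by $Y_i\oplus Y_0$ and $g_{im}$ by $w_m(Y_0)g_{im}$. Both marginal laws are unchanged, and $E_{um}$ is multiplied by $w_m(Y_0)$. We may therefore assume that $\mathbb EE_{um}E_{um'}=0$ for $m\ne m'$.

Add independent normal variables for $m\notin\mathcal M$, and put $\zeta_i=\sum_mg_{im}\widehat w_m$. The $\zeta_i$ are independent copies of a Gaussian function $\zeta$ with the covariance of $F_1$, and $\mathbb E\|\zeta\|^2\le1$. By (5), orthogonality and the choice of $\mathcal M$,

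$$\frac1n\sum_{u=1}^n\mathbb E\Big\|\sum_{i\le u}(F_i-\zeta_i)\Big\|^2\le C\delta_{n,d}^2. \tag{11}$$

- **Change of time**

Let $\nu$ be the counting measure of the times $s_i$, and let $\nu_0$ be $n$ times Lebesgue measure. For $\mu\in\{\nu,\nu_0\}$ we construct, given the times, an additive process $\Gamma_\mu$. Its values on disjoint intervals will be independent, with $\Gamma_\mu(I)$ distributed as $\mu(I)^{1/2}\zeta$.

Use the same independent copies $\zeta_*,\zeta_I$ of $\zeta$ for both measures. Start with $\Gamma_\mu([0,1])=\sqrt n\,\zeta_*$. For the halves $I^\pm$ of a dyadic interval $I$, set

$$\Gamma_\mu(I^\pm)=\frac{\mu(I^\pm)}{\mu(I)}\Gamma_\mu(I)\pm\Big(\frac{\mu(I^+)\mu(I^-)}{\mu(I)}\Big)^{1/2}\zeta_I .$$

If $\mu(I)=0$, take the two coefficients to be $1/2$ and $0$. A covariance calculation shows that this gives the required law. Stop at depth $q=\lceil\log_2n\rceil$, and complete each process by independent randomization.

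Let $\Delta=\Gamma_\nu-\Gamma_{\nu_0}$. Write $N=\nu(I)$ and $T=\nu(I^+)-\nu(I^-)$, with ratios interpreted as zero if $N=0$. Then

$$\Delta(I^\pm)=\tfrac12\Delta(I)\pm\frac T{2N}\Gamma_\nu(I)\pm\tfrac12\Big(\sqrt{N-T^2/N}-\sqrt{n|I|}\Big)\zeta_I .$$

We have $\mathbb E(T^2/N)\le1$ and $\mathbb E(\sqrt N-\sqrt{n|I|})^2\le1$. The last two terms therefore have root mean square norms at most $1/2$ and $1$. By induction, $\mathbb E\|\Delta(I)\|^2\le9$ down to depth $q$.

An interval $[0,s]$ consists of at most $q$ such intervals and a remainder of length at most $1/n$. On the remainder, each process has mean square norm at most one. Hence

$$\sup_s\mathbb E\|\Delta([0,s])\|^2\le CL^2. \tag{12}$$

Given the times, the jumps of $\Gamma_\nu$ are independent copies of $\zeta$. Take them as the $\zeta_i$, and generate $(Y_i,\varepsilon_i)_{i\le n}$ from them by the coupling in (11). This pair of sequences is independent of the times. Each spacing has mean $1/(n+1)$, so (11) and (12) yield

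$$\mathbb E\int_0^1\Big\|\sum_{s_i\le s}F_i-\Gamma_{\nu_0}([0,s])\Big\|^2ds\le C\delta_{n,d}^2 .$$

In theorem 4, the sum is $R_n(s,\cdot)$ and $\Gamma_{\nu_0}([0,s])=\sqrt n\,\mathbb W(s,\cdot)$. This proves its upper bound.

In theorem 1,

$$Z_n(s,y)=\sum_{s_i\le s}F_i(y)+\operatorname{vol}(y)\big(\nu([0,s])-ns\big).$$

Komlós, Major and Tusnády (1975) give a univariate bridge $B_0$ such that

$$\mathbb P\Big\{\sup_s|\nu([0,s])-ns-\sqrt nB_0(s)|>CL+x\Big\}\le Ce^{-cx}\qquad(x>0).$$

Generate $B_0$ from the times by independent randomization. It is then independent of $\Gamma_{\nu_0}$. Comparing covariances shows that $\Gamma_{\nu_0}([0,s])(y)+\sqrt n\operatorname{vol}(y)B_0(s)$ has the law of $\sqrt nB$. The additional mean square error is at most $CL^2$. ∎

### 4.3 Proof of theorems 1 and 4: lower bounds

- **Skewness**

Let $\chi_R$ be the normalized tensor Haar function of a dyadic box $R$. Let $T_R$ be the product of the tent functions of height one on the sides of $R$. Then

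$$\langle Z_n,\chi_R\rangle=\pm2^{-d}|R|^{1/2}Q_R,\qquad Q_R=\sum_i\big(T_R(X_i)-\mathbb ET_R(X_i)\big).$$

Under any coupling, define $G_R$ from $\sqrt nB$ in the same way. It is centered and normal, with the variance of $Q_R$.

We have $\mathbb ET_R(X_1)^j=|R|(j+1)^{-d}$. For $1/n\le|R|\le1/8$ this gives

$$\mathbb EQ_R^3\ge\tfrac12\,4^{-d}n|R|,\qquad\mathbb EQ_R^4+\mathbb EG_R^4\le7(n|R|)^2 .$$

Since $\mathbb EG_R^3=0$,

$$\mathbb EQ_R^3=\mathbb E(Q_R-G_R)(Q_R^2+Q_RG_R+G_R^2).$$

The Cauchy–Schwarz inequality now yields $\mathbb E(Q_R-G_R)^2\ge c$.

The boxes of a given shape tile the cube, and at least $cL^d$ shapes have volume in the stated range. By Bessel's inequality,

$$\mathbb E\|Z_n-\sqrt nB\|^2\ge c\sum_R|R|\ge cL^d. \tag{13}$$

- **Counting**

**Lemma 8.** *Let $G$ be a Gaussian element of a Hilbert space whose covariance has at least $D$ eigenvalues not smaller than $v$. For every finite set $\mathcal A$ and every $\theta>0$,*

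$$\mathbb P\{\operatorname{dist}(G,\mathcal A)^2\le\theta Dv\}\le|\mathcal A|\,(e\theta)^{D/2}.$$

*Proof.* The $D$ corresponding coordinates $G_k$ are independent, with densities bounded by $(2\pi v)^{-1/2}$. So for every $a\in\mathcal A$,

$$\mathbb E\exp\{-(G_k-a_k)^2/(2\theta v)\}\le\sqrt\theta .$$

Multiply these bounds, apply Markov's inequality, and sum over $a$. ∎

The kernel $1\{u\le x\}$ has squared singular values $\lambda_k$ and singular functions $\phi_k(u)$ given by

$$\lambda_k=\prod_{l=1}^d\big(\pi(k_l-\tfrac12)\big)^{-2},\qquad\phi_k(u)=\prod_{l=1}^d\sqrt2\cos\big(\pi(k_l-\tfrac12)u_l\big),\qquad k_l\ge1 .$$

At least $cQ(\log Q)^{d-1}$ indices satisfy $k_1\cdots k_d\le Q$. Thus the $D$th largest value satisfies

$$\lambda_{(D)}\ge cD^{-2}(\log D)^{2d-2}. \tag{14}$$

The $\lambda_k$ are the covariance eigenvalues of $\mathbb W$, and the covariance of $B$ differs from that of $\mathbb W$ by rank one. Take $D=\lceil nL\rceil$. Both $\sqrt n\,\mathbb W$ and $\sqrt nB$ then satisfy the hypothesis of lemma 8 with $v=cL^{2d-4}/n$, so that $Dv\ge cL^{2d-3}$.

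Round all coordinates of the sample, and in theorem 4 also the errors, to multiples of $n^{-3}$. For large $n$, this changes $Z_n$ or $R_n$ by at most one in norm. The rounded process lies in a fixed set of at most $n^{Cn}$ functions. For a small constant $\theta$, the bound in lemma 8 is at most $n^{-n}$.

This proves (2) and the lower bound in theorem 4. Together with (13), it proves the lower bound in (1). ∎

### 4.4 Proof of theorem 2

We need a scalar inequality that does not require exponential moments.

**Lemma 9.** *Let $\varepsilon$ and $N$ be independent, with mean zero and variance one. For $0<\ell\le1$ put*

$$\Delta=\tfrac12\log(1+\ell)-\mathcal I(\varepsilon;\sqrt\ell\,\varepsilon+N).$$

*If both variables satisfy $(A1)$, then $\Delta\le C(\ell^2+\ell^{3/2}|\mathbb EN^3|)$. If both satisfy $(A2)$, then $\Delta\le C(\ell^{5/2}+\ell^2|\mathbb EN^4-3|)$. The constants depend only on $M$.*

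*Proof.* Let $q=4$ in the first case and $q=5$ in the second. Put $\rho^2=\ell/(1+\ell)$ and $Y=\rho\varepsilon+\sqrt{1-\rho^2}\,N$. Define

$$z(x,y)=\rho xy+\tfrac12\rho^2(x^2-1)(y^2-1),\qquad f=\max(1+z,\tfrac12).$$

Let $\varepsilon'$ be an independent copy of $\varepsilon$. By (3),

$$\mathcal I(\varepsilon;Y)\ge\mathbb E\log f(\varepsilon,Y)-\mathbb E\big(f(\varepsilon',Y)-1\big).$$

The last expectation is $O(\rho^q)$, because $\mathbb Ez(\varepsilon',Y)=0$ and

$$0\le f-1-z\le C\{\rho(1+|x|)(1+|y|)\}^q .$$

Fix $\varepsilon$ and $N$, and put $R=(1+|\varepsilon|)(1+|N|)$. As a function of complex $\rho$, $z(\varepsilon,Y)$ is analytic and bounded by $1/2$ on $|\rho|\le1/(10R)$. By Cauchy's estimate, the Taylor coefficients $a_k$ of $\log(1+z)$ satisfy $|a_k|\le(10R)^k$. It follows that

$$\log f(\varepsilon,Y)\ge\sum_{k<q}a_k\rho^k-C(\rho R)^q .$$

For $\rho R\le1/20$ this comes from the series, and otherwise from $\log f\ge-\log2$. Note that $\mathbb ER^q\le C$.

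The $a_k$ are polynomials of degree at most $k$ in each of $\varepsilon$ and $N$. We compute their means by expanding in formal powers of $\rho$. With $\gamma=\mathbb E\varepsilon^3\,\mathbb EN^3$, we have modulo $\rho^4$

$$\mathbb Ez=\rho^2,\qquad\mathbb Ez^2=\rho^2+\gamma\rho^3,\qquad\mathbb Ez^3=\gamma\rho^3 .$$

In the second case, put $m=\mathbb E\varepsilon^4$, $m'=\mathbb EN^4$ and $\omega=(m-1)(m'-1)$. Then modulo $\rho^5$

$$\mathbb Ez=\rho^2+\tfrac12(m-1)\rho^4,\qquad\mathbb Ez^2=\rho^2+\big(3(m-1)+\tfrac14\omega\big)\rho^4,$$

$$\mathbb Ez^3=\big(3m+\tfrac32\omega\big)\rho^4,\qquad\mathbb Ez^4=mm'\rho^4 .$$

In the two cases, $\sum_{k<q}\mathbb Ea_k\rho^k$ therefore equals, respectively,

$$\frac{\rho^2}2-\frac{\gamma\rho^3}6\qquad\text{and}\qquad\frac{\rho^2}2+\frac{\rho^4}4+\frac{(m-3)(m'-3)}8\rho^4 .$$

Compare with $\frac12\log(1+\ell)=\rho^2/2+\rho^4/4+O(\rho^6)$. ∎

We now work in the span of the $\xi_i$, with $S=\sum_i\varepsilon_i\xi_i$. Let $r=1$ under $(A1)$ and $r=3/2$ under $(A2)$. Define

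$$Q_i=\Big(\tau I+\sum_{j>i}\xi_j\xi_j^T\Big)^{-1},\qquad\ell_i=\langle\xi_i,Q_i\xi_i\rangle,\qquad a_{ij}=\langle\xi_j,Q_i\xi_i\rangle\quad(j>i).$$

By the matrix determinant lemma and (4),

$$H(\tau)=\sum_i\Delta_i,\qquad\Delta_i=\tfrac12\log(1+\ell_i)-\mathcal I(\varepsilon_i;S_i).$$

Terms with $\ell_i=0$ vanish. For the others,

$$\langle Q_i\xi_i,S_i\rangle=\ell_i\varepsilon_i+\sqrt{\ell_i}\,N_i,\qquad\sqrt{\ell_i}\,N_i=\sum_{j>i}a_{ij}\varepsilon_j+\sqrt\tau\langle Q_i\xi_i,W\rangle .$$

The variable $N_i$ has variance one and is independent of $\varepsilon_i$. By Rosenthal's inequality it satisfies the same assumption as the errors, with a larger $M$. Its third and fourth cumulants are bounded by $C\ell_i^{-3/2}\sum_j|a_{ij}|^3$ and $C\ell_i^{-2}\sum_ja_{ij}^4$. Also $\sum_ja_{ij}^2\le\ell_i$. Data processing and lemma 9 give

$$\Delta_i\le C\Big(\ell_i^{1+r}+\sum_{j>i}|a_{ij}|^{2+r}\Big)\qquad\text{if }\ell_i\le1. \tag{15}$$

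Put $\bar\ell_j=\min(\ell_j,1)$. By the Sherman–Morrison formula,

$$\sum_{i<j}\frac{a_{ij}^2}{1+\ell_i}=\sum_{i<j}\langle\xi_j,(Q_i-Q_{i-1})\xi_j\rangle\le\langle\xi_j,Q_{j-1}\xi_j\rangle=\frac{\ell_j}{1+\ell_j}\le\bar\ell_j .$$

Since $Q_i\preceq Q_{j-1}$, the Cauchy–Schwarz inequality also gives $a_{ij}^2\le\ell_i\bar\ell_j$. Therefore

$$\sum_{i:\ell_i\le1}\sum_{j>i}|a_{ij}|^{2+r}\le\frac12\sum_{i:\ell_i\le1}\sum_{j>i}a_{ij}^2\big(\bar\ell_i^{\,r}+\bar\ell_j^{\,r}\big)\le\frac32\sum_i\bar\ell_i^{\,1+r}.$$

For $\ell_i>1$ we use $\Delta_i\le\frac12\log(1+\ell_i)$. With (15), this proves

$$H(\tau)\le C\sum_i\varphi(\ell_i(\tau)),\qquad\varphi(u)=\begin{cases}u^{1+r},&u\le1,\\1+\log u,&u>1.\end{cases}$$

Finally, the ridge regression identity gives, for every $\eta>0$,

$$\ell_i(\tau)=\min_a\Big\{\sum_{j>i}a_j^2+\tau^{-1}\Big\|\xi_i-\sum_{j>i}a_j\xi_j\Big\|^2\Big\}\le\eta+\frac{b_i(\eta)}\tau .$$

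So the set $\{\tau:\ell_i(\tau)>u\}$ has measure at most $2b_i(u/2)/u$. As $b_i$ is nonincreasing,

$$\int_0^\infty\varphi(\ell_i(\tau))\,d\tau\le\int_0^\infty\varphi'(u)\frac{2b_i(u/2)}u\,du\le C\int_0^1\eta^{r-1}b_i(\eta)\,d\eta .$$

Apply lemma 6, and draw $(g_i)$ from its conditional law given $\sum_ig_i\xi_i=G$. ∎

### 4.5 Proof of theorem 3

**Part (a).** Order the design by its first coordinate. Let $k(x)$ be the number of design points whose first coordinate does not exceed that of $x$.

In each other coordinate replace the values by ranks, breaking ties arbitrarily. Put $q=\lceil\log_2n\rceil$. An initial segment of ranks is a disjoint union of at most $q+1$ dyadic blocks, and each rank lies in $q+1$ blocks. Taking indicator vectors of products of blocks and rescaling, we obtain vectors $v_i,u_x$ such that

$$\xi_i(x):=\sigma_i1\{x_i\le x\}=1\{i\le k(x)\}\langle u_x,v_i\rangle,\qquad|v_i|\le1,\qquad|u_x|\le\gamma:=(q+1)^{d-1}.$$

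Fix $0<\eta\le1$ and put $T_j=I-\eta v_jv_j^T$. For every vector $w$,

$$|w|^2-|T_jw|^2\ge\eta\langle v_j,w\rangle^2. \tag{16}$$

Define $w_{ii}=v_i$, and for $j>i$ set $w_{ij}=T_jw_{i,j-1}$ and $a_{ij}=\eta\langle v_j,w_{i,j-1}\rangle$. Summing (16) along this sequence gives $\sum_{j>i}a_{ij}^2\le\eta$.

The residual $\xi_i(x)-\sum_{j>i}a_{ij}\xi_j(x)$ vanishes for $i>k(x)$. For $i\le k=k(x)$ it equals

$$\langle u_x,w_{ik}\rangle=\langle T_{i+1}\cdots T_ku_x,v_i\rangle .$$

Now sum (16) backwards, starting from $u_x$. The squares of these residuals add up over $i$ to at most $\gamma^2/\eta$. Hence, in $L^2(\mu)$ for any probability measure $\mu$,

$$b(\eta)\le\min(n,\gamma^2/\eta).$$

Theorem 2 gives a coupling with $\int\mathbb E(R_n-R_n^G)^2d\mu\le\beta$, where $\beta=C\gamma^2L$ under $(A1)$ and $\beta=C\gamma^2$ under $(A2)$.

Only finitely many sets $\{i:x_i\le x\}$ occur. The corresponding vectors of mean square errors form a convex set, since couplings can be mixed. If no such vector had all its coordinates below $2\beta$, a separating hyperplane would give a measure $\mu$ contradicting the bound just proved. This establishes (a).

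**Part (b).** Let $D=\lfloor2^{-d-10}n\rfloor$. Let $\Phi$ be the $n\times D$ matrix $(\phi_k(x_i))$ formed from the indices of the $D$ largest $\lambda_k$. The $\phi_k$ are orthonormal and $\phi_k^2\le2^d$, so

$$\mathbb E\|n^{-1}\Phi^T\Phi-I\|_{HS}^2\le2^dD^2/n .$$

By Markov's inequality, with probability at least $1-2^{d+3}D/n>0.99$, at least $D/2$ eigenvalues of $\Phi^T\Phi$ are not smaller than $n/2$. For such a design, (14) shows that the covariance of $R_n^G$ has at least $D/2$ eigenvalues not smaller than $cL^{2d-2}/n$.

The process $R_n$ takes at most $2^n$ values. By lemma 8 with $\theta$ small, $\|R_n-R_n^G\|^2\ge cL^{2d-2}$ with probability at least $1/2$ under every coupling. ∎

### 4.6 Proof of corollary 5

Let $\xi_i=(nh)^{-1/2}c_iK^{(p)}((\cdot-x_i)/h)$ in $L^2(\mathbb R)$, so that $\|\xi_i\|^2\le C/n$. Given $\eta\le1$, put $k=\lceil A^4/\eta\rceil$. For $i\le n-k$, use the coefficients $a_j=c_i/(kc_j)$, $i<j\le i+k$. Then $\sum_ja_j^2\le\eta$ and

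$$b_i(\eta)\le\frac{C(x_{i+k}-x_i)^2}{nh^2}.$$

By the Cauchy–Schwarz inequality, $\sum_i(x_{i+k}-x_i)^2\le Ak^2/n$. For the remaining indices use $a=0$. We obtain

$$b(\eta)\le C\min\big\{1,(nh\eta)^{-2}+(n\eta)^{-1}\big\}.$$

Integrate over $\eta$ and apply theorem 2. ∎

## References

[1] R. Alweiss, Y.P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. *Proceedings of the 53rd ACM Symposium on Theory of Computing*, 14–20, 2021.

[2] J. Beck. Lower bounds on the approximation of the multivariate empirical process. *Z. Wahrsch. Verw. Gebiete*, 70:289–306, 1985.

[3] P.J. Bickel and M. Rosenblatt. On some global measures of the deviations of density function estimates. *The Annals of Statistics*, 1:1071–1095, 1973.

[4] S. Bubeck and S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. *International Mathematics Research Notices*, 588–606, 2018.

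[5] N. Castelle. Improvement of two Hungarian bivariate theorems. arXiv:0906.3952, 2009.

[6] N. Castelle and F. Laurent-Bonvalot. Strong approximations of bivariate uniform empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 34:425–480, 1998.

[7] M.D. Cattaneo, R.P. Masini and W.G. Underwood. Higher-order Yurinskii coupling. arXiv:2611.41795, 2026.

[8] C.A.T. Diack. Measures of deviation for nonparametric tests of regression. EURANDOM Report 99-031, 1999.

[9] R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *The Annals of Probability*, 48:2494–2524, 2020.

[10] M. Fujisaki, G. Kallianpur and H. Kunita. Stochastic differential equations for the non linear filtering problem. *Osaka Journal of Mathematics*, 9:19–40, 1972.

[11] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51:1261–1282, 2005.

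[12] G.J. Johnston. Probabilities of maximal deviations for nonparametric regression function estimates. *Journal of Multivariate Analysis*, 12:402–414, 1982.

[13] A. Joseph and A.R. Barron. Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Transactions on Information Theory*, 60:919–942, 2014.

[14] J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 32:111–131, 1975.

[15] S. Kudekar, T. Richardson and R. Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. *IEEE Transactions on Information Theory*, 57:803–834, 2011.

[16] H. Luschgy and G. Pagès. Sharp asymptotics of the functional quantization problem for Gaussian processes. *The Annals of Probability*, 32:1574–1599, 2004.

[17] Y.P. Mack and H.G. Müller. Derivative estimation in nonparametric regression with random predictor variable. *Sankhyā, Series A*, 51:59–72, 1989.

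[18] P. Massart. Strong approximation for multivariate empirical and related processes, via KMT constructions. *The Annals of Probability*, 17:266–291, 1989.

[19] A. Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika*, 63:1091–1113, 2017.

[20] P. Révész. On strong approximation of the multidimensional empirical process. *The Annals of Probability*, 4:729–743, 1976.

[21] E. Rio. Local invariance principles and their application to density estimation. *Probability Theory and Related Fields*, 98:21–45, 1994.

[22] E. Rio. Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.*, 45:802–817, 2009.

[23] K.F. Roth. On irregularities of distribution. *Mathematika*, 1:73–79, 1954.

[24] W. Stute. Nonparametric model checks for regression. *The Annals of Statistics*, 25:613–641, 1997.

[25] G. Tusnády. A remark on the approximation of the sample DF in the multidimensional case. *Periodica Mathematica Hungarica*, 8:53–55, 1977.

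[26] A. Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170:821–845, 2018.
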